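# Size Extrapolation for Graph Classification Is Undecidable in the Graphon Causal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph classifiers are often trained on small graphs and deployed on larger ones. Bevilacqua, Zhou and Ribeiro (2021) describe this shift with a causal model in which a random graphon generates the label and the graphs of every size. We ask whether an algorithm can tell when that model permits extrapolation. The algorithm receives the exact training distribution as a table of rational numbers, and the distribution of the graphon is unrestricted. For every training size above an absolute constant, we prove that deciding whether the table determines the test predictor is $\Pi^0_2$-complete, hence strictly harder than the halting problem. This holds even when test graphs have only one more vertex. For sufficiently large test sizes, every learner that always halts has accuracy at most 51% on some task where the table determines the whole model and 99% is attainable. The proofs rest on a short construction that runs any program inside a graphon. It also characterizes the optimal values of extremal graph problems with rational density constraints.

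## 1. Introduction

When training and test graphs have different sizes, the training data say nothing about the test data until a mechanism links the two. Bevilacqua, Zhou and Ribeiro (2021), henceforth BZR, supply such a mechanism: a structural causal model (SCM) based on graphons. They prove that subgraph densities are approximately invariant to size in this model, and use them to extrapolate from a single training size.

Invariance does not tell us how much of the test task the training data determine. *Given the training distribution, can we decide whether the test predictor is determined? If it is, can a learning algorithm find it? Can we at least tell whether accurate extrapolation is possible?*

For ordinary SCMs with finitely many discrete observed variables, such questions reduce to polynomial programs and are decidable (Zhang et al., 2022; Duarte et al., 2024). At fixed sizes, the graphon SCM also has finitely many binary observed variables. However, all its edges share one unknown mechanism, and we show that this changes the answers.

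**Contributions.** The first three results hold for every training size $n\ge n_0$, where $n_0$ is an absolute constant. They concern exact rational training distributions and unrestricted graphon distributions.

1. Deciding whether the test predictor is determined is $\Pi^0_2$-complete at every test size $N>n$. Sharp bounds on test statistics can be uncomputable numbers (Theorem 1).
2. At large test sizes, every learner that always halts is close to chance, or worse, on some task that is fully determined and almost noiseless at test time (Theorem 2).
3. No algorithm separates tasks where subgraph densities guarantee vanishing test error from tasks where no classifier can guarantee much better than chance (Theorem 3).
4. Every effectively closed subset of a fixed rectangle parametrizes the minimizers of one linear combination of subgraph densities (Theorem 4). Consequently, some extremal graph problem has no computable optimal graphon (Corollary 1).

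## 2. Size Extrapolation: A Decision Problem Based on Random Graphs

**Causal model.** A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. To sample $\mathcal G_n$, draw $x_1,\dots,x_n$ independently and uniformly, and join $i$ to $j$ independently with probability $W(x_i,x_j)$. We identify graphons that give the same distributions for all $n$. The resulting space is compact, and the densities
$$t(F,W)=\int\prod_{ij\in E(F)}W(x_i,x_j)\,dx$$
of finite simple graphs $F$ are continuous on it (Lovász, 2012).

**Definition 1 (Model).** A *model* $M$ is a joint distribution of a graphon $W$ and a label $Y\in\{0,1\}$. Training and test graphs are sampled from $W$, with sizes $n<N$. We write $P^M_n$ for the distribution of $(Y,\mathcal G_n)$.

These are the structural equations of BZR's Definitions 1 and 2 without vertex attributes, up to replacing $W$ by $1-W$. We do not require a training graph and its larger counterpart to give the same posterior for $Y$.

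**Definition 2 (Determined predictor).** A table $p$, indexed by labels and graphs on $\{1,\dots,n\}$, is *admissible* if its entries are rational and $p=P^M_n$ for some model $M$. Every such $M$ is *compatible* with $p$. The table *determines the predictor at size $N$* if any two compatible models give the same $\mathrm P(Y=1\mid\mathcal G_N=G)$ for every $G$ at which both values are defined.

**Notation.** A *quantum graph* is a rational linear combination of functions $t(F,\cdot)$. Its *order* is the largest number of vertices of these graphs $F$. Products of quantum graphs are quantum graphs. The table $P_n^M$ determines $\mathbb E[\mathbf 1(Y=\ell)Q(W)]$ for each label $\ell$ and each $Q$ of order at most $n$.

A subset of an interval or rectangle is *effectively closed* if a program can list rational open intervals or rectangles whose removal leaves that set. A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. The class $\Pi^0_2$ consists of the problems of the form $\forall k\,\exists l\,R$, with $R$ decidable. Deciding whether a Turing machine halts on all inputs is $\Pi^0_2$-complete (Soare, 1987).

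**Erdős–Rényi example.** The quantum graph $t(C_4,W-\frac12)$ is nonnegative and vanishes only at $W\equiv\frac12$ (Chung et al., 1989). So if the training graphs of one class are uniformly random and $n\ge4$, that class is uniformly random at every size.

**A smooth example.** The next graphon is also determined by one finite training size. Its proof shows our main device in a simple form.

**Proposition 1.** *The real-analytic graphon*
$$W(x,y)=\frac12+\frac{\cos\pi x+\cos\pi y}{8}+\sum_{j\ge1}100^{-j}\cos(j\pi x)\cos(j\pi y)$$
*is the only zero of some nonnegative quantum graph.*

Lovász and Szegedy (2011) asked whether a nonconstant continuous or smooth graphon can be determined by finitely many densities. Proposition 1 gives such a graphon.

## 3. Limits of Size Extrapolation

We first state the results on extrapolation and then the construction behind them. All proofs are in the Supplementary Material. The same absolute constant $n_0$ serves for Theorems 1–3.

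### 3.1 Undecidability in the Causal Model

**Theorem 1 (Identification).** *Fix $N>n\ge n_0$.*

*(a) The set of admissible tables that determine the predictor at size $N$ is $\Pi^0_2$-complete. Hardness holds under the promise that the table is admissible, and that either it has exactly one compatible model or it fails to determine the predictor at every size above $n$.*

*(b) For some admissible table and some graph $F$ on $n+1$ vertices, the values of $\mathbb E[t(F,W)\mid Y=1]$ over compatible models form an interval with an uncomputable endpoint.*

A $\Pi^0_2$-complete set is not computably enumerable, and neither is its complement. So no sound system of mechanically checkable proofs can certify all determined tables, or all undetermined ones.

One could skip the decision and simply train a classifier. Define a *learner* to be a possibly randomized algorithm that halts with probability one on every admissible table and returns a classifier for $N$-vertex graphs. It can sample from the table, so this covers every terminating training procedure, with any architecture.

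**Theorem 2 (Learning).** *For every $n\ge n_0$ and $\alpha\in(0,\frac12)$ there is $N_1$ such that the following holds for all $N\ge N_1$. For every learner, there is an admissible table with exactly one compatible model, under which the Bayes test error is at most $\alpha$ and the learner's expected test error is at least $\frac12-\alpha$.*

The third result treats all test sizes at once. Let $\Gamma_{\text{1-hot}}$ be BZR's representation: the vector of induced densities of connected graphs, here on at most $n_0$ vertices.

**Theorem 3 (Attainable accuracy).** *Fix $n\ge n_0$ and $\alpha\in(0,\frac12)$. From a Turing machine one can compute an admissible table with the following properties.*

*(a) If the machine halts, some function of $\Gamma_{\text{1-hot}}(\mathcal G_N)$ has test error $O(1/N)$, uniformly over compatible models.*

*(b) Otherwise, under some compatible model, every classifier has error at least $\frac12-\alpha$ at every test size.*

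**Scope.** These are worst-case results about specially built tables. We have not computed $n_0$, and our construction makes it large. The results are consistent with BZR's concentration theorem for $\Gamma_{\text{1-hot}}$. Indeed, any classifier keeps its training-size error if it is applied to $n$ random vertices of the test graph. The difficulty lies in using the additional information in a larger graph.

### 3.2 Running a Program Inside a Graphon

Let $\Omega=[\frac15,\frac13]\times[0,1]$. A *kernel* is a bounded symmetric measurable real function on $[0,1]^2$. Its densities are defined as for graphons.

**Theorem 4 (Simulation).** *Let $S\subseteq\Omega$ be effectively closed. There are kernels $W_u$, for $u=(\beta,\eta)\in[0,1)\times\mathbb R$, and quantum graphs $Q,\hat\beta,\hat\eta$ such that:*

*(a) $W_u$ is a graphon for $u\in S$. On graphons, $Q$ is nonnegative, and its zeros are exactly the $W_u$ with $u\in S$.*

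*(b) $\hat\beta$ and $\hat\eta$ are combinations of tree densities, and $(\hat\beta(W_u),\hat\eta(W_u))=u$.*

*(c) Each $t(F,W_u)$ is a polynomial in $\eta$ whose coefficients are power series in $\beta$ over $\mathbb Q$, convergent for $|\beta|<1$. It can be computed to any precision at rational $u$.*

*(d) For every $n\ge2$ there is a graph $F^+$ on $n+1$ vertices such that, for each fixed $\eta$, the function $\beta\mapsto t(F^+,W_u)$ is not a real linear combination of the functions $\beta\mapsto t(F,W_u)$ with $|V(F)|\le n$.*

**Idea of the proofs.** Vertices of $W_u$ carry the states of a program that lists the complement of $S$. The state at time $t$ has mass proportional to $\beta^t$. This distribution is the unique solution of a linear equation between measures. A positive definite rational function turns that equation into a single condition on an edge density.

Theorem 4 alone does not give Theorems 1–3. A training table lists *all* densities of order $n$. These may be irrational, and they reveal $u$. However, by (c), the linear relations among these densities along a rational line in the $u$-plane have rational coefficients. We can therefore mix $W_u$ with finitely many other members of the family, so that the whole table is rational and stays fixed as $u$ moves. By (d), one more vertex detects the movement.

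**Corollary 1 (Extremal problems).**

*(a) A real number equals $\max\{P(W):Q(W)=0\}$ for some quantum graphs $P,Q$ if and only if it is upper semicomputable.*

*(b) There is a quantum graph such that every graphon minimizing it has an uncomputable subgraph density.*

## 4. Related Work

**Size extrapolation.** Besides BZR, size shifts have been studied through transferability (Ruiz et al., 2020), local structures (Yehudai et al., 2021) and statistical rates under cross-size compatibility conditions (Tahmasebi and Weber, 2026). For block models, Allman et al. (2011) prove generic identifiability from a finite graph size. Grzesik, Král' and Pikhurko (2023) show that a graphon with $q\ge2$ blocks is determined by its densities of order $4q^2-q$. These works do not address the decidability of extrapolation.

**Causal identification.** Bareinboim and Pearl (2013) give a complete algorithm for transportability from a causal diagram. Bounds from a particular discrete distribution are computed by Balke and Pearl (1994), Zhang et al. (2022) and Duarte et al. (2024). Theorem 1 rules out a counterpart of the latter methods for the graphon SCM.

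**Undecidability and universality of graph limits.** This is the closest earlier work. Hatami and Norine (2011) prove that nonnegativity of a quantum graph is undecidable. That problem lies in $\Pi^0_1$, since a false inequality has a finite counterexample. Cooper, Král' and Martins (2018) embed every graphon in one that is determined by finitely many densities. An early version of their paper treated computable graphons by encoding computations. Grzesik, Král' and Lovász (2020) encode polynomial inequalities in a family of extremal graphons, and vary parameters while keeping finitely many densities fixed.

From this line of work we borrow parts recognized by their degrees, a part that balances degrees, and inequalities stored as edge values. The additions here are the simulation through one positive definite function, and the passage to a complete rational table of fixed order that is realizable whatever the program does.

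**Other sources.** Comparing measures through a positive definite function is the idea of kernel mean embeddings (Gretton et al., 2012). Discounted occupation measures come from control theory (Puterman, 1994). Encoding machines in bounded real dynamics is classical (Koiran et al., 1994). Corollary 1 parallels theorems on tilings by Hochman and Meyerovitch (2010) and Myers (1974).

## 5. Conclusions

The graphon SCM specifies exactly how graph size changes between training and test. Even so, once training graphs exceed a fixed size, no algorithm can always work out what the training distribution implies at test time. A complete procedure needs further assumptions. For example, bounding both the number of graphons and their number of blocks makes identification a semialgebraic question, and hence decidable. We leave open the least possible $n_0$, and the case where each class is known to consist of a single graphon.

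# Supplementary Material

## A. Expressible Constraints and Proof of Proposition 1

Let $U$ be a variable graphon. A *vertex expression* is built from quantum graphs, viewed as constant functions of $x$, by sums, products and the operation $h\mapsto\int U(x,y)h(y)\,dy$. The degree $\deg(x)=\int U(x,y)\,dy$ is an example. The integral of a vertex expression is a quantum graph.

A *pair expression* has the form $U(x,y)A(x,y)+B(x,y)$, where $A$ and $B$ are finite sums of products $h(x)h'(y)$ of vertex expressions.

**Lemma 1.** *Given finitely many quantum graphs, vertex expressions and pair expressions, there is a nonnegative quantum graph that vanishes exactly when all of them vanish almost everywhere.*

*Proof.* For a quantum graph or vertex expression $h$, use $\int h^2$. For a pair expression $K$, use
$$\int K(x,y)K(x',y)K(x,y')K(x',y')\,dx\,dx'\,dy\,dy'.$$
This is the squared Hilbert–Schmidt norm of the operator $KK^*$, so it vanishes exactly when $K=0$. Each of the four pairs carries at most one factor $U$, so its expansion contains only simple graphs. Add all these quantum graphs. ∎

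**Proof of Proposition 1.** Put $r=1/100$ and $K(s,s')=\sum_{j\ge1}r^jT_j(s)T_j(s')$, where the $T_j$ are the Chebyshev polynomials. On a complex neighborhood of $[-4,4]$ we have $|T_j|\le8^j$, so $K$ is analytic near $[-4,4]^2$. Summing geometric series for $s=\cos a$ and $s'=\cos a'$ shows that $K$ is a rational function over $\mathbb Q$ with denominator
$$(1+r^2)^2-4r(1+r^2)ss'+4r^2(s^2+s'^2-1).$$
This denominator is positive on $[-4,4]^2$.

For a graphon $U$, let $s(x)=8\deg(x)-4\in[-4,4]$. Impose $\iint U=\frac12$ and
$$U(x,y)=\tfrac12+\tfrac18\big(s(x)+s(y)\big)+K\big(s(x),s(y)\big).$$
Lemma 1 applies after clearing the denominator. The graphon $W$ satisfies both constraints, with $s(x)=\cos\pi x$.

Conversely, the first constraint gives $\int s=0$. Integrating the second then gives $\sum_{j\ge1} r^j\big(\int T_j(s(x))\,dx\big)^2=0$. Hence $s$ has the same moments as $\cos\pi x$. Both are bounded, so they have the same distribution. Thus $U$ and $W$ generate the same random graphs. ∎

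## B. Proof of Theorem 4

**Step 1: A program as a polynomial recurrence.** Consider a nonterminating program with finitely many lines, finitely many counters $c_i\in\mathbb N$, and three output registers $o_1,o_2,o_3$. All counters and registers start at zero. Each line names its successor and does one of the following:

- increments a counter;
- branches on whether a counter is zero, and decrements it if it is not;
- replaces a register $o_i$ by $0$, $o_i/2$ or $(1+o_i)/2$;
- emits the open disc with center $(o_1,o_2)$ and radius $o_3$. Exactly one line is of this kind.

Counter machines simulate Turing machines (Minsky, 1967), and the registers can be loaded with any dyadic numbers in $[0,1)$. So we can fix a program such that $S$ is the set of points of $\Omega$ outside all emitted discs.

Encode a state as $s=(z,v,o)\in[0,1]^{d_0}$, where $z$ is the indicator vector of the current line and $v_i=2^{-c_i}$. Extend it to $a=(s,b,w)\in\mathbb R^d$, where $d\ge4$, by the equations
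$$b_i(1-v_i)=0,\qquad 2w_i(1-v_i)=1-b_i,\qquad b_iw_i=0.\tag{1}$$
For every real $s$ these have a unique solution $a=A(s)$. If $v_i=1$, then $(b_i,w_i)=(1,0)$. Otherwise $b_i=0$ and $w_i=1/(2-2v_i)$. Thus $b_i$ records whether counter $i$ is zero.

The next state is $f(a)=\sum_jz_jf_j(a)$, where $f_j$ is a polynomial map over $\mathbb Q$ that executes line $j$. For example, a branching line sends $v_i$ to $b_i+2(1-b_i)v_i$, and sends $z$ to a combination of two unit vectors with coefficients $b_i$ and $1-b_i$.

Let $s^{(t)}$ be the state at time $t\ge0$ and put $a^{(t)}=A(s^{(t)})$. Along this run, $v_i=1$ or $v_i\le\frac12$, so $a^{(t)}\in([0,1]\cap\mathbb Q)^d$. Define
$$g(a,u)=\tfrac12z_{\rm emit}\big((\beta-o_1)^2+(\eta-o_2)^2-o_3^2\big).$$
For $u\in\Omega$ we have $g(a^{(t)},u)\le1$, and
$$u\in S\iff g(a^{(t)},u)\ge0\ \text{ for all }t.\tag{2}$$

**Step 2: One integral that certifies the run.** Choose a rational $c>0$ such that $c\|\xi\|^2\le\frac12$ on $[0,1]^{d_0}\cup f([0,1]^d)$. On this set let $\phi(\xi)=(c^{j/2}\xi^{\otimes j})_{j\ge0}$. Then
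$$\langle\phi(\xi),\phi(\xi')\rangle=\frac1{1-c\langle\xi,\xi'\rangle},\qquad\|\phi(\xi)\|^2\le2.$$
For $a=(s,b,w)\in[0,1]^d$, define
$$\Phi_\beta(a)=\phi(s)-\beta\phi(f(a))-(1-\beta)\phi(s^{(0)}),\qquad\kappa_\beta(a,a')=\langle\Phi_\beta(a),\Phi_\beta(a')\rangle.$$
For $\beta\in[0,1]$ we have $|\kappa_\beta|\le8$. The function $\kappa_\beta(a,a')$ is a quotient of polynomials over $\mathbb Q$. Its denominator does not involve $\beta$ and is positive on $[0,1]^{2d}$. Finally, let
$$\mu_\beta=\sum_{t\ge0}(1-\beta)\beta^t\,\delta_{a^{(t)}}.$$

**Lemma 2.** *Let $0\le\beta<1$, and let $\mu$ be a probability measure on the solutions of (1) in $[0,1]^d$. Then $\iint\kappa_\beta\,d\mu\,d\mu=0$ if and only if $\mu=\mu_\beta$.*

*Proof.* Let $\sigma$ be the distribution of $s$ under $\mu$, so that $\mu=A_*\sigma$. Put $T=f\circ A$. The integral equals $\|\int\Phi_\beta\,d\mu\|^2$. It vanishes exactly when all moments of the compactly supported signed measure $\sigma-\beta T_*\sigma-(1-\beta)\delta_{s^{(0)}}$ vanish. By the Weierstrass theorem, this means
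$$\sigma=(1-\beta)\delta_{s^{(0)}}+\beta T_*\sigma.$$
The measure $\sum_t(1-\beta)\beta^t\delta_{s^{(t)}}$ solves this equation. It is the only solution, because the right side is a contraction in total variation. ∎

**Step 3: The kernels.** Partition $[0,1]$ into an interval $R$ of length $\frac9{10}$ and intervals $D,B_0,\dots,B_d$ of equal length. Give the parts $J$ distinct rational target degrees $\Delta_J\in[0.4,0.6]$. Split $D$ into intervals $D_t$ of relative length $(1-\beta)\beta^t$, and put $a(x)=a^{(t)}$ on $D_t$.

Write $\gamma=\beta/(1-\beta)$. Let $H(u)$ be the symmetric matrix indexed by $0,\dots,d$ with
$$H_{00}=\beta,\quad H_{11}=\eta,\quad H_{22}=\beta-\tfrac15,\quad H_{33}=H_{44}=\tfrac12+\gamma,\quad H_{34}=\tfrac12-\gamma,$$
and all other entries zero. Outside $R$, define $W_u$ symmetrically by this table.

| Location of $(x,y)$ | $W_u(x,y)$ |
|---|---|
| $D\times D$ | $\frac12+\frac1{16}\kappa_\beta(a(x),a(y))$ |
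| $D\times B_i$, $i\ge1$ | the $i$th coordinate of $a(x)$ |
| $D\times B_0$ | $g(a(x),u)$ |
| $B_i\times B_j$ | $H_{ij}(u)$ |

For $x\in J\ne R$ and $y\in R$, set
$$W_u(x,y)=W_u(y,x)=\tfrac{10}9\Big(\Delta_J-\int_{[0,1]\setminus R}W_u(x,x')\,dx'\Big).\tag{3}$$
Then use (3) with $J=R$ to define a constant value on $R\times R$. Every vertex in $J$ now has degree $\Delta_J$.

If $u\in S$, the values in the table lie in $[0,1]$, by (2) and because $\frac14\le\gamma\le\frac12$. The values (3) then lie in $[\frac13,\frac23]$. So $W_u$ is a graphon.

**Step 4: Proof of (a) and (b).** Let $L_J$ be the Lagrange polynomial equal to $1$ at $\Delta_J$ and $0$ at the other target degrees. For a variable graphon $U$, define
$$e_J(x)=L_J(\deg x),\qquad r_J(x)=\frac1{|J|}\int U(x,y)e_J(y)\,dy,\qquad m_{IJ}=\frac1{|I|}\int e_I\,r_J.$$
Put $\hat\beta=m_{B_0B_0}$, $\hat\eta=m_{B_1B_1}$, $\hat u=(\hat\beta,\hat\eta)$ and $\hat a(x)=(r_{B_i}(x))_{i=1}^d$. The quantum graphs $\hat\beta$ and $\hat\eta$ involve only double stars, which are trees. For $U=W_u$ we have $e_J=\mathbf 1_J$, so $\hat u=u$, and $\hat a=a$ on $D$. This proves (b).

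Let $Q$ be given by Lemma 1 for the following constraints, with denominators cleared.

1. $\prod_J(\deg x-\Delta_J)=0$, and $\int e_J=|J|$ for all $J$.
2. $e_J(y)\,(U(x,y)-r_J(x))=0$ for all $J\ne D$.
3. $m_{B_iB_j}=H_{ij}(\hat u)$ for all $i,j$.
4. Each equation of (1), evaluated at $\hat a(x)$ and multiplied by $e_D(x)$.
5. $e_D(x)e_D(y)\big(U(x,y)-\frac12-\frac1{16}\kappa_{\hat\beta}(\hat a(x),\hat a(y))\big)=0$.
6. $m_{DD}=\frac12$.
7. $e_D(x)\big(r_{B_0}(x)-g(\hat a(x),\hat u)\big)=0$.

Each $W_u$ with $u\in S$ satisfies these. Constraint 6 follows from Lemma 2, and the others hold by construction.

Conversely, suppose that a graphon $U$ satisfies them, and write $u=(\beta,\eta)$ for its value of $\hat u$. By constraint 1, the sets $J'=\{x:\deg x=\Delta_J\}$ partition $[0,1]$ up to a null set. They have measures $|J|$ and indicators $e_J$. Hence all $r_J$ and $m_{IJ}$ lie in $[0,1]$.

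By constraint 2, $U(x,y)=r_J(x)$ for $y\in J'$ and $J\ne D$. By symmetry, $U$ is constant on $I'\times J'$ whenever $I,J\ne D$.

Constraint 3 includes $(1-\beta)(m_{B_3B_3}-\frac12)=\beta$, which forces $\beta\le\frac13$. It also gives $\beta-\frac15=m_{B_2B_2}\ge0$. So $u\in\Omega$, and $U=H_{ij}(u)$ on $B_i'\times B_j'$.

Let $\mu$ be the distribution of $\hat a(x)$ for $x$ uniform in $D'$. By constraints 4–6 and Lemma 2, $\mu=\mu_\beta$. Since $\beta>0$, every $a^{(t)}$ has positive mass. Constraint 7 and $r_{B_0}\ge0$ now give $g(a^{(t)},u)\ge0$ for all $t$. By (2), $u\in S$.

Finally, the prescribed degrees force the values (3) on pairs that meet $R'$. Call the part of a vertex, together with its vector $\hat a$ if that part is $D$, its *type*. Then $U$ and $W_u$ are the same function of the types of their two arguments, and the types have the same distribution. So $U$ and $W_u$ generate the same random graphs. This proves (a).

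**Step 5: Proof of (c).** Expand $t(F,W_u)$ as a sum over assignments of the vertices of $F$ to the cells $R,B_i,D_t$. Each value of $W_u$ is a polynomial of degree at most two in $\eta$. Its coefficients are power series in $\beta$ over $\mathbb Q$. On each complex disc $|\beta|\le\rho<1$, they are bounded uniformly over all pairs of cells.

The cell $D_t$ has mass $|D|(1-\beta)\beta^t$. So the sum converges uniformly on each such disc, with explicit geometric tail bounds. This gives analyticity and computability. An assignment contributes to the coefficient of $\beta^k$ only if its time indices sum to at most $k$. There are finitely many such assignments, so this coefficient lies in $\mathbb Q[\eta]$.

**Step 6: Proof of (d).** Fix $\eta$ and let $\beta\uparrow1$, so that $\gamma\to\infty$. Put $\chi=\mathbf 1_{B_3}-\mathbf 1_{B_4}$. Since $\int\chi=0$, the parameter $\gamma$ cancels in (3). Therefore
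$$W_u(x,y)=\gamma\,\chi(x)\chi(y)+O(1)$$
uniformly in $x,y$. Every density of order at most $n$ is thus $O(\gamma^{\binom n2})$.

Take $F^+=K_{n+1}$ if $n$ is even, and $K_{n+1}$ minus a perfect matching if $n$ is odd. All its degrees are positive and even, and it has $k>\binom n2$ edges. Hence
$$t(F^+,W_u)=(2|B_3|)^{n+1}\gamma^k+O(\gamma^{k-1}).$$
This grows faster than every linear combination of densities of order at most $n$. ∎

## C. Hiding a Parameter from the Training Table

**A universal set.** Let $O_2,O_3,\dots$ be a standard enumeration of the computably enumerable unions of rational open intervals. For $i\ge6$ and $e\ge2$, put
$$\theta_i=\tfrac12+2^{-i},\qquad\theta_{i,e}=\theta_i+2^{-i-e}.$$
Let $I_{i,e}$ be the open interval with center $\theta_{i,e}$ and radius $2^{-i-e-2}$. These intervals have disjoint closures and contain no $\theta_j$. They lie above $\frac12$, and their centers lie below $0.52$. The set
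$$S=\Omega\setminus\bigcup_{i,e}(O_e\times I_{i,e})$$
is effectively closed. From now on, $W_u$ is the family that Theorem 4 gives for this $S$. Choose $n_0\ge4$ at least as large as the orders of $Q$, $\hat\beta^2$ and $\hat\eta^2$.

Programs can be padded to have arbitrarily large indices. So for each fixed $i$ we have the following property.

**(U)** Given a program for an effectively closed set $C\subseteq[\frac15,\frac13]$, we can compute $\theta=\theta_{i,e}$, as close to $\theta_i$ as desired, such that $\{\beta:(\beta,\theta)\in S\}=C$.

**Lines.** For a slope $\lambda\in\{0,1\}$, put
$$u_\theta(\beta)=\big(\beta,\ \theta+\lambda(\beta-\tfrac14)\big),\qquad S_\theta=\{\beta:u_\theta(\beta)\in S\}.$$
We identify a probability measure on $S_\theta$ with the corresponding distribution of $W_{u_\theta(\beta)}$. By Theorem 4(b), distinct measures give distinct distributions.

**Lemma 3.** *Fix $n\ge n_0$, $\lambda\in\{0,1\}$ and $\tau\in(0,1)$. For all but finitely many real $\theta_*$, there exist:*

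- *a rational $\varepsilon\in(0,0.01)$ and a finite set $Z\subset\mathbb Q\cap[0.2,0.22]$;*
- *probability measures $\nu_{\beta,\theta}$ on $Z\cup\{\beta\}$ with mass at least $1-\tau$ at $\beta$, for $\beta\in X:=[\frac14-\varepsilon,\frac14+\varepsilon]$ and $|\theta-\theta_*|\le\varepsilon$;*
- *an algorithm that maps each rational $\theta$ in this range to a rational table $q_\theta$ on $n$-vertex graphs.*

*If $\theta$ is such a rational, and $S_\theta$ contains $Z$ and meets $X$, then:*

*(i) For each $\beta\in S_\theta\cap X$, the measure $\nu_{\beta,\theta}$ generates $q_\theta$ at size $n$.*

*(ii) Every graphon distribution that generates $q_\theta$ is a measure on $S_\theta$. If moreover $S_\theta\subseteq Z\cup X$, it is a mixture of the measures in (i).*

*In addition:*

*(iii) For $\lambda=0$, there is a nondegenerate closed rational interval $I\subseteq X$ such that, for all $\theta$ sufficiently near $\theta_*$, the function*
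$$\Psi_\theta(\beta)=\int t(F^+,W_{(\beta',\theta)})\,d\nu_{\beta,\theta}(\beta')$$
*is strictly monotone on $I$. It is computable at rational $\beta$ and $\theta$.*

*Proof.* **Rational coordinates.** By Theorem 4(c), the Taylor coefficients in $\beta$ of $t(F,W_{u_\theta(\beta)})$ lie in $\mathbb Q[\theta]$. Among these series with $|V(F)|\le n$, choose a maximal family $\pi=(\pi_1,\dots,\pi_r)$ that is linearly independent over $\mathbb Q(\theta)$, with $\pi_1=1$. By Theorem 4(b), $r\ge2$.

The probability of sampling a given $n$-vertex graph $G$ is an integer combination of densities of order at most $n$. Along the line it therefore equals
$$\sum_jA_{G,j}(\theta)\,\pi_j(\beta,\theta),\qquad A_{G,j}\in\mathbb Q(\theta).\tag{4}$$
Some $r\times r$ minor of the Taylor coefficients of $\pi$ is a nonzero polynomial in $\theta$. Let $\theta_*$ avoid its zeros and the poles of all $A_{G,j}$. By analyticity, the functions $\pi_j(\cdot,\theta_*)$ are then linearly independent over $\mathbb R$ on every subinterval of $(0,1)$.

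**The measures.** We can thus choose rational $z_1,\dots,z_{r-1}\in[0.2,0.22]$ such that the vectors $\pi(z_j,\theta_*)$ and $\pi(\frac14,\theta_*)$ form a basis of $\mathbb R^r$. Let $Z=\{z_1,\dots,z_{r-1}\}$.

Choose $m\in\mathbb Q^r$ with $m_1=1$ whose coordinates in this basis are positive, the last one exceeding $1-\tau$. This is possible because these conditions define a nonempty open subset of the hyperplane $m_1=1$. For small $\varepsilon$, the system
$$\sum_{j<r}\omega_j\,\pi(z_j,\theta)+\omega_r\,\pi(\beta,\theta)=m\tag{5}$$
is nonsingular throughout the stated range, and its solution is positive with $\omega_r>1-\tau$. We also take $\varepsilon$ small enough to avoid the poles in (4). The first coordinate of (5) gives $\sum_j\omega_j=1$. Define
$$\nu_{\beta,\theta}=\sum_{j<r}\omega_j\delta_{z_j}+\omega_r\delta_\beta,\qquad q_\theta(G)=\sum_jA_{G,j}(\theta)\,m_j.$$
The algorithm stores the finite data $A$ and $m$. Equations (4) and (5) prove (i).

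**Proof of (ii).** The quantum graphs $Q$ and $(\hat\eta-\theta-\lambda(\hat\beta-\frac14))^2$ are nonnegative and have order at most $n$. By (i), they have expectation zero under every graphon distribution that generates $q_\theta$. By Theorem 4, such a distribution is a measure $\nu$ on $S_\theta$. By (i) again, $\int\pi\,d\nu=m$.

Suppose $S_\theta\subseteq Z\cup X$. Put
$$\nu'=\int_X\frac{\nu_{\beta,\theta}}{\omega_r(\beta,\theta)}\,d\nu(\beta),$$
and let $h$ be its total mass. Then $\nu-\nu'$ is supported on $Z$, and $\int\pi\,d(\nu-\nu')=(1-h)m$. The vectors $\pi(z_j,\theta)$ and $m$ are linearly independent, by (5) and $\omega_r>0$. Hence $h=1$ and $\nu=\nu'$.

**Proof of (iii).** Write $\psi(\beta)=t(F^+,W_{(\beta,\theta_*)})$. Suppose that $\Psi_{\theta_*}$ is constant on $X$. Let $L$ be the linear functional that sends each $\pi(z_j,\theta_*)$ to $\psi(z_j)$ and sends $m$ to this constant. Applying $L$ to (5) gives $\psi(\beta)=L\pi(\beta,\theta_*)$ on $X$, and hence on $[0,1)$ by analyticity. This contradicts Theorem 4(d).

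So $\Psi_{\theta_*}'$ is nonzero on some nondegenerate closed rational interval $I$. By continuity, the same holds for $\Psi'_\theta$ when $\theta$ is near $\theta_*$. Computability follows from (5) and Theorem 4(c). ∎

In Sections D–F we fix $n\ge n_0$ and choose $\theta_*=\theta_i$ outside the exceptional sets for both slopes. Each reduction stores the finitely many rational constants from Lemma 3. These constants do not depend on the input machine.

## D. Proof of Theorem 1

**Membership in $\Pi^0_2$.** The set $\mathcal K_N$ of all distributions $P_N^M$ is compact. Given a model, replace its graphon by the adjacency step function of a sampled $L$-vertex graph, keeping the label. This changes $P_N^M$ by at most $N^2/L$ in total variation, since this bounds the probability of a repetition among $N$ draws from $L$ vertices. There are finitely many such step functions. Rounding their mixture weights gives computable finite subsets of $\mathcal K_N$ that approximate it to any prescribed accuracy.

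For $P,P'\in\mathcal K_N$, let $P|_n$ be the size-$n$ marginal, and put
$$\operatorname{gap}(P,P')=\max_G|P(1,G)P'(0,G)-P'(1,G)P(0,G)|.$$
The approximation shows that
$$h_k(p)=\min_{P,P'\in\mathcal K_N}\max\Big\{\|P|_n-p\|_1,\ \|P'|_n-p\|_1,\ \tfrac1k-\operatorname{gap}(P,P')\Big\}$$
is computable to any precision from $k$ and $p$. By compactness, an admissible $p$ determines the predictor exactly when $h_k(p)>0$ for every $k\ge1$. This is a $\Pi^0_2$ condition. Admissibility is the $\Pi^0_1$ condition $\min_P\|P|_n-p\|_1=0$.

**Hardness.** Apply Lemma 3 with $\lambda=0$ and $\tau=\frac12$, and write $I=[b,b+l]$. Given a Turing machine, let $k\in\{0,1,\dots,\infty\}$ be the least input on which it does not halt. Put
$$C=Z\cup[b,\ b+2^{-k}l],\qquad\text{where }2^{-\infty}=0.$$
We can compute a program for this effectively closed set: once the machine has halted on inputs $0,\dots,j$, delete all points above $b+2^{-j-1}l$.

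By (U), compute $\theta$ sufficiently near $\theta_*$ with $S_\theta=C$. Let $p$ give the two labels equal probability. Given label $0$, the graph is uniformly random. Given label $1$, it has distribution $q_\theta$. By Lemma 3(i), $p$ is admissible. In every compatible model, class $0$ has $W\equiv\frac12$.

If the machine halts on all inputs, then $C=Z\cup\{b\}$. By Lemma 3(ii), the compatible model is unique.

Otherwise, $C\cap I$ contains two points. By Lemma 3(i) and (iii), two compatible models differ in $\mathbb E[t(F^+,W)\mid Y=1]$. For every $N>n$, they therefore differ in $P_N(1,G)$ for some $G$. Both have $P_N(0,G)=2^{-1-\binom N2}>0$, so their predictors differ at $G$. This proves (a).

**Uncomputable bounds.** Take an upper semicomputable but uncomputable $\xi\in I$, and repeat the construction with $C=Z\cup[b,\xi]$. By Lemma 3, the possible values of $\mathbb E[t(F^+,W)\mid Y=1]$ form the interval with endpoints $\Psi_\theta(b)$ and $\Psi_\theta(\xi)$.

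Suppose that $\Psi_\theta(\xi)$ were computable. For rational $\beta\in I$, it differs from $\Psi_\theta(\beta)$, so we could decide which of the two is larger. Bisection would then compute $\xi$, a contradiction. ∎

## E. Proof of Theorem 2

Apply Lemma 3 with $\lambda=0$ and a positive rational $\tau\le\alpha/3$. Put $b_0=\frac14-\varepsilon$ and $b_1=\frac14+\varepsilon$. Since $\theta_*$ lies in no $I_{i,e}$, both $W_{(b_j,\theta_*)}$ are graphons. Let $\Lambda_j$ be the distribution of $\mathcal G_N$ under $W_{(b_j,\theta_*)}$.

The two graphons have different values of $\hat\beta$, and sample densities converge to graphon densities. So there is $N_1$ such that $d_{\rm TV}(\Lambda_0,\Lambda_1)\ge1-\tau$ for all $N\ge N_1$. Fix such an $N$. By continuity in $\eta$, there is a rational $\zeta\in(0,\varepsilon)$ with the following property: whenever $|\theta-\theta_*|\le\zeta$ and $(b_j,\theta)\in S$, the size-$N$ distribution of $W_{(b_j,\theta)}$ is within $\tau$ of $\Lambda_j$ in total variation.

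**The tables.** For a machine $e$ and a label $\ell$, define
$$C_\ell=\begin{cases}Z\cup\{b_{\ell\oplus o}\}&\text{if machine }e\text{ on input }e\text{ outputs }o\in\{0,1\},\\ Z\cup\{b_0,b_1\}&\text{otherwise,}\end{cases}$$
where $\oplus$ is addition modulo two. These sets are effectively closed uniformly in $e$, because one point is deleted when the output appears.

By (U), compute $\theta^{(0)}$ and $\theta^{(1)}$ within $\zeta$ of $\theta_*$ such that $S_{\theta^{(\ell)}}=C_\ell$. Put $p_e(\ell,G)=\frac12q_{\theta^{(\ell)}}(G)$. By Lemma 3(i), $p_e$ is admissible for every $e$.

Suppose that the output $o$ exists. By Lemma 3(ii), $p_e$ has exactly one compatible model. Its class-$\ell$ test distribution is within $2\tau$ of $\Lambda_{\ell\oplus o}$. So the test error of any randomized classifier $h$ is within $2\tau$ of
$$\operatorname{err}_o(h)=\frac12\sum_{\ell\in\{0,1\}}\ \Pr_{G\sim\Lambda_{\ell\oplus o}}[h(G)\ne\ell].$$
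We have $\min_h\operatorname{err}_o(h)\le\tau/2$, so the Bayes error is at most $\alpha$. Also, $\operatorname{err}_0(h)+\operatorname{err}_1(h)=1$ for every $h$.

**Diagonalization.** Given a learner, let $h_e$ be its random output on $p_e$. The learner halts with probability one. By enumerating its coin sequences and using stored rational approximations of $\Lambda_0$ and $\Lambda_1$, we can compute $\operatorname{err}_0(h_e)$ to within $\tau$.

Hence there is a machine $e^*$ that, on every input $e$, outputs some $o$ with $\operatorname{err}_o(h_e)\ge\frac12-\tau$. In particular, it produces an output on input $e^*$. The table $p_{e^*}$ then has a unique compatible model, under which the learner's error is at least $\frac12-3\tau\ge\frac12-\alpha$. ∎

## F. Proof of Theorem 3

Apply Lemma 3 with $\tau=\alpha$, using slope $0$ for class $0$ and slope $1$ for class $1$. Let $\varepsilon$ be the smaller of the two radii. Given a machine, let $C=[\frac15,\frac13]$ if it does not halt. If it halts, delete $(\frac14-\varepsilon,\frac14+\varepsilon)$ from this interval.

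By (U), compute $\theta=\theta_{i,e}$ within $\varepsilon$ of $\theta_*$ such that the horizontal slice of $S$ at $\theta$ is $C$. The radius $\rho$ of $I_{i,e}$ is then less than $\varepsilon$. Let $p$ have equally likely labels, with the two tables $q_\theta$ as its class distributions.

**Admissibility.** The horizontal slice contains its set $Z$ and the point $\frac14+\varepsilon$. On the line of slope $1$, the points with $\beta\in[0.2,0.22]$ have $0<\eta<0.52-0.03<\frac12$, so they belong to $S$. The point with $\beta=\frac14+\rho$ also belongs to $S$, because its height is an endpoint of $I_{i,e}$. Thus Lemma 3 applies to both classes, and $p$ is admissible.

The two lines meet only at $u^*=(\frac14,\theta)$. This point belongs to $S$ exactly when the machine does not halt.

**The machine does not halt.** Use the measures $\nu_{1/4,\theta}$ for the two classes. In this compatible model, both classes put mass at least $1-\alpha$ on $W_{u^*}$. So every classifier has error at least $(1-\alpha)/2$ at every size.

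**The machine halts.** The intersections $S^0$ and $S^1$ of $S$ with the two lines are disjoint compact sets, and hence are a positive distance apart. By Lemma 3(ii), every compatible model has $(\hat\beta(W),\hat\eta(W))\in S^Y$ almost surely.

Estimate this pair by replacing each tree density with the corresponding injective homomorphism density in $\mathcal G_N$. Given $W$, the estimate is unbiased. Its variance is $O(1/N)$ uniformly in $W$, because terms on disjoint vertex sets are independent. It is a linear function of $\Gamma_{\text{1-hot}}(\mathcal G_N)$, because every graph with a spanning tree is connected.

Predict the label $\ell$ whose set $S^\ell$ is nearer to the estimate. By Chebyshev's inequality, the error is $O(1/N)$, uniformly over compatible models. ∎

## G. Proof of Corollary 1

(a) Suppose that $Q$ has a zero. By compactness,
$$\max\{P(W):Q(W)=0\}=\inf_{k\in\mathbb N}\ \max_W\big(P(W)-kQ(W)^2\big).$$
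The inner maxima are computable uniformly in $k$, by the step-function approximation in Section D. So the infimum is upper semicomputable.

Conversely, let $\xi$ be upper semicomputable. Choose a rational $c$ with $\xi-c\in[\frac15,\frac13]$. Apply Theorem 4 to the effectively closed set $[\frac15,\xi-c]\times\{0\}$, and take $P=\hat\beta+c$.

(b) For each $e\ge0$, if machine $e$ on input $e+10$ outputs a rational $q$, delete $(q-2^{-e-9},q+2^{-e-9})$ from $[\frac15,\frac13]$. The total length deleted is at most $2^{-7}$, so the remaining effectively closed set $C$ is nonempty. Every computable real has a machine that returns a $2^{-k}$-approximation on input $k$. Hence $C$ contains no computable real.

Apply Theorem 4 to $C\times\{0\}$. The resulting $Q$ has minimum zero, and every minimizer $W$ has $\hat\beta(W)\in C$. Since $\hat\beta$ is a rational combination of finitely many densities, at least one of these densities of $W$ is uncomputable. ∎
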